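\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{How Much Can a Leader Accelerate Consensus in Two-Layer Multiplex Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Talebi, Haeri Boroujeni and Razi study equal-neighbor opinion dynamics on a two-layer network whose second layer is active at every other step. They observe on random instances that turning an agent into a leader slows down consensus. We determine how far this observation extends to all networks. Among networks with at most $n$ agents that satisfy their consensus conditions before and after the change, we find the largest factor by which a leader can shorten the time to consensus. It is $\Theta(n^{5/3})$ if every agent has a self-loop in both layers, and $\Theta(n^2)$ if self-loops are required in the first layer only. In both cases, it drops to $\Theta(n)$ for bidirectional interactions. If self-loops are not required, it is $n^{\Theta(n)}$ in general and $2^{\Theta(n)}$ for bidirectional interactions. On some bidirectional networks of bounded degree, the acceleration is exponential for $99\%$ of the choices of the leader.
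\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Introduction}

People form their opinions through several channels, some of which they use more often than others. Multiplex networks describe this situation by placing the same agents on several layers. A basic intervention in such a network is to appoint a leader, an agent who continues to influence others but stops listening to them. The leader determines the final opinion. Its effect on the time needed to reach that opinion is less clear.

Talebi, Haeri Boroujeni and Razi \cite{talebi} examine this effect in a model in which layer 1 is always active and layer 2 is active at even times. They give conditions for consensus that allow agents without self-loops, and they compare the time to consensus $T$ of a random network with the time $T_r$ after an agent $r$ has been made a leader. The leader almost always slows down convergence. With bidirectional interactions, it does so in all 600 of their instances with 48 agents. This suggests a lower bound on $T_r$ in terms of $T$, at least for bidirectional networks.

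In this paper, we prove such lower bounds and construct networks that attain them. Table~\ref{tab:main} states the result. The polynomial entries are sharp up to constant factors, and the other two up to a constant in the exponent. The bounds concern the worst case, so they do not conflict with the experiments in \cite{talebi}.

\begin{table}[ht]
\centering
\caption{The largest value of $T/T_r$ over networks with at most $n$ agents and agents $r$ such that the conditions of \cite{talebi} (Assumption~\ref{as:1}) hold both without and with the leader.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Self-loops at all agents & Bidirectional & Mono-directional\\
\midrule
required in both layers & $\Theta(n)$ & $\Theta(n^{5/3})$\\
required in layer 1 & $\Theta(n)$ & $\Theta(n^{2})$\\
not required & $2^{\Theta(n)}$ & $n^{\Theta(n)}$\\
\bottomrule
\end{tabular}
\end{table}

For bidirectional networks, a single self-loop at $r$ in layer 1 already gives $T=O(nT_r)$. The exponent $5/3$ is caused by the interplay of the layers, since the factor is $O(n)$ for one directed layer with all self-loops. We also show that, in each of the four classes with self-loops, the largest factor by which a leader can increase the spectral gap is $\Theta(n^2)$.

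After a review of earlier work, Section~\ref{sec:model} sets up the model. Section~\ref{sec:rate} proves the upper bounds of Table~\ref{tab:main}, Section~\ref{sec:examples} gives the matching examples, and Section~\ref{sec:conc} concludes.

\subsection{Related Work}

Ren and Beard \cite{ren} proved consensus on switching networks with self-loops under a spanning tree condition. Ghaderi and Srikant \cite{ghaderi} bounded the convergence time of single-layer undirected networks with stubborn agents. Recently, Shiu and Naghizadeh \cite{shiu} bounded the convergence rates of merged and switching layers in terms of the spectra and degrees of the individual layers. For one undirected layer, Cauchy interlacing shows that a leader cannot improve the asymptotic rate unless a negative eigenvalue determines that rate. This argument does not extend to two layers, since their product need not be reversible.

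In the language of Markov chains, $T$ is a mixing time and $T_r$ is a hitting time. For lazy or continuous-time reversible chains, Peres and Sousi \cite{peres} and Oliveira \cite{oliveira} showed that mixing times are comparable to hitting times of large sets. The biased cycle, with hitting times of order $n$ and mixing time of order $n^2$, shows that this needs reversibility \cite{peres}. Our first example realizes that cycle with two bidirectional layers.

Without reversibility, the closest general bounds that we know are superlinear in the hitting time. Baxendale's quantitative renewal theorem \cite{baxendale} bounds the relaxation time by the cube of the return-time scale of a state with a fixed holding probability, and the cube is optimal in that generality. Chatterjee \cite{chatterjee} bounds the mixing time of a lazy chain by the square of a singular-value relaxation time, times a logarithmic factor. Our bounds are linear in $T_r$, although $T_r$ may be exponentially large and the holding probabilities may be of order $n^{-2}$.

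Several ideas that we use have earlier sources. That an $n$-state chain cannot keep time too accurately is expressed by the eigenvalue wedge of Dmitriev and Dynkin \cite{dmitriev} and, in continuous time, by the results of Aldous and Shepp \cite{aldous} and of O'Cinneide and Yao \cite{ocinneide,yao} on phase-type distributions. Lemma~\ref{lem:cross} is an estimate of this kind for approximate eigenvectors of the two-layer model. Integration by parts in a resolvent integral is familiar from the Kreiss matrix theorem \cite{leveque}. Finally, it is known that changing undirected graphs can create a drift and exponential convergence times \cite{avin,olshevsky,sauerwald}, and we use such a drift in our bidirectional examples. To our knowledge, the worst-case effect of a leader in this model has not been determined before.

\section{Model and Preliminaries}\label{sec:model}

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The norm $\|\cdot\|$ is the maximum norm for vectors and the maximum row sum norm for matrices.

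\subsection{The multiplex network and the opinion dynamics}

Let $\mathcal V$ be a set of $n\ge2$ agents. In layer $\alpha\in\{1,2\}$, agent $i$ listens to a nonempty set $\delta_{i\alpha}\subseteq\mathcal V$ of neighbors, and the layer has a link $(j,i)$ for every $j\in\delta_{i\alpha}$. A self-loop at $i$ means $i\in\delta_{i\alpha}$. A layer is \emph{bidirectional} if all its links are reciprocal, and a network is bidirectional if both layers are. In the \emph{mono-directional} case, no reciprocity is required. A \emph{leader} is an agent $r$ with $\delta_{r1}=\delta_{r2}=\{r\}$.

Let $[\mathcal A_\alpha]_{ij}=1/|\delta_{i\alpha}|$ for $j\in\delta_{i\alpha}$, and let the other entries be zero. Put
\[
A=\mathcal A_1,\qquad D=\tfrac12(\mathcal A_1+\mathcal A_2),\qquad C=DA .
\]
The opinions follow $\mathbf x(t)=A\mathbf x(t-1)$ for odd $t$ and $\mathbf x(t)=D\mathbf x(t-1)$ for even $t$. Thus $\mathbf x(t)=\Phi(t)\mathbf x(0)$, where $\Phi(2\ell)=C^\ell$ and $\Phi(2\ell+1)=AC^\ell$. Note that $C\ge\frac12A^2$ entrywise.

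A communication class is closed if its agents have no neighbors outside it, and aperiodic if its cycle lengths have greatest common divisor one. The conditions of \cite{talebi} are the following.

\begin{assumption}\label{as:1}
All closed classes of layer 1 are aperiodic. Moreover, a directed spanning tree exists in the graph formed by layer 1 and all links $(h,i)$ such that $h$ belongs to an aperiodic class of layer 1 and a path of layer 1, possibly trivial, leads from $h$ to $\delta_{i2}\setminus\{i\}$.
\end{assumption}

By \cite[Lemma 1]{talebi}, Assumption~\ref{as:1} implies that $C$ has exactly one closed class $\mathcal Z$, that $\mathcal Z$ is aperiodic, and that $C^\ell\to\one\pi^\top$ for a probability vector $\pi$ supported on $\mathcal Z$. As in \cite{talebi}, the time to consensus and the per-step convergence factor are
\[
T=\min\big\{t:\tfrac12\|\Phi(t)-\one\pi^\top\|\le\varepsilon\big\},\qquad \sigma=\lambda_2(C)^{1/2},
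\]
where $\varepsilon=10^{-3}$ and $\lambda_2$ is the second-largest eigenvalue modulus. We call $1-\sigma$ the spectral gap. We have $T\ge1$, and for all $t\ge T$ every row of $\Phi(t)$ is within total variation distance $\varepsilon$ of $\pi$.

The \emph{leader variant} at $r$ is obtained by setting $\delta_{r1}=\delta_{r2}=\{r\}$. We denote its time to consensus and its convergence factor by $T_r$ and $\sigma_r$. Throughout, the original network has no leader, and both it and its leader variant satisfy Assumption~\ref{as:1}. These requirements hold for every $r$ in two cases, which cover all our examples:
\begin{itemize}
\item layer 1 is strongly connected and aperiodic;
\item layer 1 has all self-loops and the union of the layers is strongly connected.
\end{itemize}

\subsection{The two-phase Markov chain}

We put weights on the two-phase graph used in the proof of \cite[Lemma 1]{talebi}. Let $(X_t)$ be the Markov chain on $\mathcal V\times\{0,1\}$ with transition matrix $M$ given by
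\[
M\big((i,0),(j,1)\big)=D_{ij},\qquad M\big((i,1),(j,0)\big)=A_{ij}.
\]
We call the second coordinate the phase. Row $i$ of $\Phi(t)$ is the law of the agent occupied at time $t$ when $X_0=(i,t\bmod 2)$. Let $R=\{(r,0),(r,1)\}$, let $\tau=\min\{t\ge0:X_t\in R\}$, and put
\[
H=1+\max_s\E_s\tau .
\]
From every state, the first visit to $R$ at a positive time occurs after at most $H$ steps on average.

\begin{lemma}\label{lem:H}
We have $T_r\asymp H$ and $H\le1+2n/(1-\sigma_r)$. Moreover, there is a matrix $Q$ such that $C-Q$ has rank at most two and $\|(zI-Q)^{-1}\|\le H$ whenever $|z|=1$.
\end{lemma}

\begin{proof}
In the leader variant, the quantity in the definition of $T_r$ equals $\max_i\Prob_{(i,t\bmod2)}(\tau>t)$. Markov's inequality gives $T_r\lesssim H$. Conversely, $\Prob_s(\tau>T_r+1)\le\varepsilon$ for every $s$, so that $\E_s\tau\le(T_r+1)/(1-\varepsilon)$.

Let $M'$ be the restriction of $M$ to the complement of $R$, and let $A'$, $D'$ be the restrictions of $A$, $D$ to $\mathcal V\setminus\{r\}$. The diagonal blocks of $M'^2$ are $D'A'$ and $A'D'$, so the spectral radius of $M'$ is $\sigma_r$. Hence $M'^t(s,s)\le\sigma_r^t$. The expected number of visits to any one state before $\tau$ is therefore at most $1/(1-\sigma_r)$, which gives the second claim.

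Let $K=I-\mathbf e_r\mathbf e_r^\top$ and $Q=DKAK$. Then $C-Q=D\mathbf e_r\mathbf e_r^\top A+DKA\mathbf e_r\mathbf e_r^\top$. The matrix $Q^\ell$ is non-negative, and its $i$th row sum is $\Prob_{(i,0)}(X_1,\dots,X_{2\ell}\notin R)$. These probabilities sum to at most $H$ over $\ell\ge0$, and the Neumann series gives the last claim.
\end{proof}

\section{Convergence Rate with and without a Leader}\label{sec:rate}

A network in which $r$ is reached quickly can still be slow, because it can sustain an oscillation of opinions. To measure the damping at frequency $\theta$, let $\mathcal W=\{f\in\mathbb C^n:\pi^\top f=0\}$ and
\[
\gamma(\theta)=\min\big\{\|Cf-e^{\ii\theta}f\|:\ f\in\mathcal W,\ \|f\|=1\big\}.
\]
The space $\mathcal W$ is invariant under $C$, and the spectral radius of $C$ on $\mathcal W$ is $\lambda_2(C)<1$. The function $\gamma$ is even and $1$-Lipschitz, and $0<\gamma\le2$. We first bound $T$ in terms of $\gamma$, and then bound $\gamma$ from below.

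\subsection{From damping to the time to consensus}

Since $R$ has only two states, there cannot be three weakly damped oscillations with nearby frequencies.

\begin{lemma}\label{lem:three}
Let $z_1,z_2,z_3$ have modulus one and satisfy $0<d\le|z_j-z_k|\le1/(24H)$ for $j\ne k$. If $f_1,f_2,f_3\in\mathbb C^n$ satisfy $\|f_j\|=1$ and $\|Cf_j-z_jf_j\|\le\eta$, then $\eta\ge d/51$.
\end{lemma}

\begin{proof}
We may assume $\eta\le d$. In the identity
\[
(z_1I-Q)f_j=(C-Q)f_j+(z_1I-C)f_j,
\]
the last term has norm at most $1/(12H)$. By Lemma~\ref{lem:H}, each $f_j$ is within distance $1/12$ of the range of $(z_1I-Q)^{-1}(C-Q)$, which has dimension at most two. Hence there are coefficients $a_j$ and an index $k$ with $|a_k|=\max_j|a_j|=1$ and $\|\sum_ja_jf_j\|\le1/4$.

Let $N=\lceil16/d\rceil\le17/d$ and $E=N^{-1}\sum_{t<N}z_k^{-t}C^t$, so that $\|E\|\le1$. Since $\|C^tf_j-z_j^tf_j\|\le t\eta$, the vector $Ef_j$ is within $N\eta/2$ of $N^{-1}\sum_{t<N}(z_j/z_k)^tf_j$. The scalar factor in the latter is one for $j=k$, and has modulus at most $2/(Nd)\le1/8$ otherwise. Therefore
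\[
\tfrac14\ge\Big\|E\sum_ja_jf_j\Big\|\ge1-\tfrac28-\tfrac32N\eta ,
\]
and $\eta\ge1/(3N)\ge d/51$.
\end{proof}

Put $\omega=1/(48H)$. For integers $0\le j<\pi/\omega$, let
\[
I_j=[j\omega,(j+1)\omega]\cap[0,\pi],\qquad g_j=\min_{\theta\in I_j}\gamma(\theta).
\]

\begin{lemma}\label{lem:sum}
We have $g_0\ge\gamma(0)/103$ and
\begin{equation}\label{eq:sum}
T^2\lesssim\int_0^\pi\gamma(\theta)^{-3}\,d\theta\lesssim\sum_jg_j^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\theta\le\omega$, and let $f$ attain $\gamma(\theta)$. Lemma~\ref{lem:three}, applied to $f,\bar f,\one$ and $e^{\ii\theta},e^{-\ii\theta},1$, gives $\gamma(\theta)\ge\theta/102$. Thus $\gamma(0)\le\gamma(\theta)+\theta\le103\gamma(\theta)$.

On $\mathcal W$, expansion in a power series gives
\[
\binom{\ell+2}{2}C^\ell=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii\ell\theta}\big(I-e^{-\ii\theta}C\big)^{-3}d\theta ,
\]
and the integrand has norm at most $\gamma(\theta)^{-3}$. Moreover, $C^\ell-\one\pi^\top=C^\ell(I-\one\pi^\top)$, where $I-\one\pi^\top$ maps into $\mathcal W$ and has norm at most two. Hence $\|C^\ell-\one\pi^\top\|\lesssim\ell^{-2}\int_0^\pi\gamma^{-3}$. As $\gamma\le2$, this proves the first inequality in \eqref{eq:sum}.

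By Lemma~\ref{lem:three}, the set $\{\theta\in I_j:\gamma(\theta)\le u\}$ contains no three points at mutual distances greater than $102u$. It is therefore covered by two intervals of length $204u$. It is empty for $u<g_j$, so that
\[
\int_{I_j}\gamma^{-3}\le\int_{g_j}^\infty3u^{-4}\cdot408u\,du=612\,g_j^{-2}.\qedhere
\]
\end{proof}

\subsection{Lower bounds on the damping}

We begin with frequency zero.

\begin{lemma}\label{lem:zero}
If $r\in\delta_{r1}$, then $\gamma(0)\ge1/(2nH)$. If layer 1 is bidirectional, then $\gamma(0)\ge2^{-6n}/(2H)$.
\end{lemma}

\begin{proof}
Let $p$ be the probability that the chain started at $(r,1)$ next visits $R$ at $(r,0)$, and suppose that $p>0$. From every state, $(r,0)$ is reached in expected time at most $H+H/p\le2H/p$. Hence the chain with matrix $C$ reaches $r$ in expected time at most $H/p$. If $f$ attains $\gamma(0)$, optional stopping gives $|f(i)-f(r)|\le\gamma(0)H/p$ for all $i$. Since $\pi^\top f=0$ and $\|f\|=1$, we get $\gamma(0)\ge p/(2H)$.

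If $r\in\delta_{r1}$, then $p\ge1/n$. If layer 1 is bidirectional, the component of $r$ is a closed class, so it contains an odd cycle. Hence the bipartite double cover of layer 1 contains a path from $(r,1)$ to $(r,0)$. Take a shortest one. Each of the $2n$ vertices of the cover is adjacent to at most three vertices of this path, so the degrees along it sum to at most $6n$. At a vertex of degree $d$, the chain follows the path with probability at least $1/(2d)\ge2^{-d}$. Thus $p\ge2^{-6n}$.
\end{proof}

For the rest of this subsection, fix $\theta\in[0,\pi]$, and put $z=e^{\ii\theta}$ and $\eta=\gamma(\theta)$. Let $f$ attain $\gamma(\theta)$, normalized so that $f(i_0)=1$ for some agent $i_0$. Start the chain at $X_0=(i_0,0)$, and let $Y_\ell$ be the agent occupied at time $2\ell$. Then $(Y_\ell)$ has transition matrix $C$.

Define $F(i,0)=f(i)$ and $F(i,1)=(Af)(i)$. The function $MF$ equals $Cf$ in phase $0$ and $F$ in phase $1$. Consequently,
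\begin{equation}\label{eq:F}
\|F\|=1,\qquad\|M^2F-zF\|\le\eta,\qquad M|F|\ge|F|-\eta .
\end{equation}
Let
\[
v(s)=\sum_{s'}M^2(s,s')\,|F(s')-zF(s)|^2,
\]
and write $v(i)$ for $v(i,0)$. Expanding the square gives $v\le M^2|F|^2-|F|^2+2\eta$. We sum this inequality along the chain and use $1-\E|F(X_1)|^2\le2\eta$, which follows from \eqref{eq:F}. For every $N\ge1$, this gives
\begin{equation}\label{eq:energy}
\sum_{t<N}\E\,v(X_t)\le2\eta+2N\eta\le4N\eta .
\end{equation}
In the other direction, the term $s'=s$ shows that
\begin{equation}\label{eq:hold}
v(s)\gtrsim\theta^2M^2(s,s)\,|F(s)|^2 .
\end{equation}
The next lemma shows that $C_{ii}$ can be small only if many agents carry a value close to $zf(i)$.

\begin{lemma}\label{lem:local}
Consider either of the following cases.
\begin{itemize}
\item Layer 1 is bidirectional. Put $k=1$ and call $f(w)$ the mark of agent $w$.
\item Layer 1 has all self-loops. Put $k=2$ and call $(Af)(w)$ the mark of $w$.
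\end{itemize}
Let $m(i)$ be the number of agents whose marks are within distance $3\sqrt{v(i)}$ of $zf(i)$. Then $m(i)\ge1$ and $C_{ii}\ge1/(8m(i)^k)$.
\end{lemma}

\begin{proof}
Let $U$ be the set of these agents. Since $C\ge\frac12A^2$,
\begin{equation}\label{eq:two}
\sum_y[A^2]_{iy}\,|f(y)-zf(i)|^2\le2v(i).
\end{equation}
In the first case, Markov's inequality gives $\sum_{y\notin U}[A^2]_{iy}\le1/4$. Hence at least half of the agents $w\in\delta_{i1}$ have at least half of $\delta_{w1}$ in $U$. For these agents, $|\delta_{w1}|\le2m(i)$, and reciprocity gives $A_{wi}\ge1/(2m(i))$. Thus $[A^2]_{ii}\ge1/(4m(i))$.

In the second case, \eqref{eq:two} and Jensen's inequality give $\sum_wA_{iw}|(Af)(w)-zf(i)|^2\le2v(i)$. Hence at least half of $\delta_{i1}$ lies in $U$, and $[A^2]_{ii}\ge|\delta_{i1}|^{-2}\ge1/(4m(i)^2)$.
\end{proof}

The value $f(Y_\ell)$ tends to rotate around the origin. There are only $n$ marks, so it must cross regions that contain few of them.

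\begin{lemma}\label{lem:cross}
Let $0<\theta\le\pi$. If layer 1 is bidirectional, then $\gamma(\theta)\gtrsim\theta/n$. If layer 1 has all self-loops, then $\gamma(\theta)\gtrsim\min\{\theta/n,\,n^{-2}\}$.
\end{lemma}

\begin{proof}
Let $k$ be as in Lemma~\ref{lem:local}. If $\theta\ge1/100$, then \eqref{eq:energy}, \eqref{eq:hold} and $m(i_0)\le n$ give $4\eta\ge v(i_0)\gtrsim n^{-k}$, as required.

Let $\theta<1/100$ and $N=\lceil\pi/(2\theta)\rceil$. We may assume $N\eta\le0.1$, since otherwise $\eta\gtrsim\theta$. As $|\E f(Y_N)-z^N|\le N\eta$ and $\im z^N\ge0.99$, we have $\E[1-\im f(Y_N)]\le0.11$. Hence the event $\mathcal E=\{\im f(Y_N)>3/4\}$ has probability at least $1/2$.

Put $J=\min\{3n,\lfloor1/(20\theta)\rfloor\}$. Divide $[1/4,3/4)$ into $J$ half-open intervals of length $\Delta=1/(2J)\ge10\theta$. Call an interval \emph{light} if it contains the imaginary parts of the marks of at most $2n/J$ agents. At least $J/2$ intervals are light.

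Suppose that $\mathcal E$ occurs. To a light interval with midpoint $b$, assign the first $\ell<N$ with $\im f(Y_{\ell+1})\ge b$. Since $\im f(Y_0)=0$, we have $\im f(Y_\ell)<b$. There are two cases.

(a) Suppose that $\im f(Y_\ell)\ge b-\Delta/5$. We claim that
\begin{equation}\label{eq:cost}
v(Y_\ell)\gtrsim\Delta^2(J/n)^k .
\end{equation}
If $3\sqrt{v(Y_\ell)}\ge\Delta/5$, this follows from $J\le3n$. Otherwise, the marks counted by $m(Y_\ell)$ have imaginary parts at distance less than $\Delta/5+\theta+\Delta/5\le\Delta/2$ from $b$. Hence $1\le m(Y_\ell)\le2n/J$. This forces $J<3n$, so that $\theta\asymp\Delta$. As $|f(Y_\ell)|\ge1/4$, inequality \eqref{eq:hold} and Lemma~\ref{lem:local} give \eqref{eq:cost}. Different intervals of this kind are assigned different times $\ell$.

(b) Otherwise, the step from $\im f(Y_\ell)$ to $\im f(Y_{\ell+1})$ jumps over $[b-\Delta/5,b)$. If $q\ge1$ intervals of this kind are assigned the same $\ell$, then
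\[
|f(Y_{\ell+1})-zf(Y_\ell)|^2\ge(q\Delta/5-\theta)^2\ge q\Delta^2/100 .
\]

Adding the contributions of all light intervals, we find that on $\mathcal E$
\[
\sum_{\ell<N}\Big(v(Y_\ell)+|f(Y_{\ell+1})-zf(Y_\ell)|^2\Big)\gtrsim J\Delta^2(J/n)^k\asymp J^{k-1}n^{-k}.
\]
The expectation of the left side is $2\sum_{\ell<N}\E\,v(X_{2\ell})$, which is at most $16N\eta$ by \eqref{eq:energy}. Thus $\eta\gtrsim\theta J^{k-1}n^{-k}$. Both claims follow, because $J\asymp\min\{n,1/\theta\}$.
\end{proof}

With self-loops in both layers, every chance to step to $r$ comes with a chance to be delayed. This gives a second source of damping.

\begin{lemma}\label{lem:leader}
If both layers have all self-loops, then $\gamma(\theta)\gtrsim\theta^2/(nH)$ for $0\le\theta\le\pi$.
\end{lemma}

\begin{proof}
Equal weights give $A_{ir}\le A_{ii}$ and $D_{ir}\le D_{ii}$, and both $A_{ii}$ and $D_{ii}$ are at least $1/n$. For either state $s$ of agent $i$, it follows that
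\begin{equation}\label{eq:delay}
M^2(s,s)\ge A_{ii}D_{ii}\ge M(s,R)/n .
\end{equation}
Let $N=\lceil4H\rceil$. We may assume $N\eta\le1/8$, since otherwise $\eta\gtrsim1/H$. By \eqref{eq:F}, the process $1-|F(X_t)|+(N-t)\eta$, $0\le t\le N$, is a non-negative supermartingale that starts at $N\eta$. By the maximal inequality, $|F(X_t)|\ge1/2$ for all $t\le N$ with probability at least $3/4$. By Markov's inequality, one of $X_1,\dots,X_N$ lies in $R$ with probability at least $3/4$. Therefore
\[
\sum_{t<N}\E\big[|F(X_t)|^2M(X_t,R)\big]\ge\tfrac18 .
\]
Now \eqref{eq:energy}, \eqref{eq:hold} and \eqref{eq:delay} give $4N\eta\gtrsim\theta^2/n$.
\end{proof}

Without reciprocity or self-loops, a crude estimate suffices.

\begin{lemma}\label{lem:crude}
Under Assumption~\ref{as:1} alone, $\gamma(\theta)\ge n^{-O(n)}$ uniformly in $\theta$.
\end{lemma}

\begin{proof}
The positive entries of $C$ are at least $1/(2n^2)$. Every agent that $(Y_\ell)$ can reach, including every agent of $\mathcal Z$, can be reached in fewer than $n$ steps. By \eqref{eq:energy} with $N=2n$, whenever $x$ is reachable and $C_{xy}>0$,
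\[
|f(y)-zf(x)|\le\xi:=(8n\eta)^{1/2}(2n^2)^{n/2}.
\]
It suffices to prove $\xi\ge1/(5n^3)$, so assume $\xi\le1/(2n)$. Then $|f|\ge1/2$ on $\mathcal Z$, and $|z^l-1|\le2n\xi$ for every length $l\le n$ of a cycle of $C$ in $\mathcal Z$.

These lengths have greatest common divisor one. If $l_0$ is one of them, some sum of fewer than $l_0$ lengths is congruent to $1$ modulo $l_0$. Hence $1$ is a signed sum of at most $2n$ lengths, and $|z-1|\le4n^2\xi$. Following paths from $i_0$, we get $|f-1|\le5n^3\xi$ on $\mathcal Z$. Since $\pi^\top f=0$, this implies $5n^3\xi\ge1$.
\end{proof}

\subsection{The effect of a leader}

\begin{Proposition}\label{prop:upper}
Let a network with $n$ agents and its leader variant at $r$ satisfy Assumption~\ref{as:1}.
\begin{enumerate}
\item[(a)] If layer 1 is bidirectional and $r\in\delta_{r1}$, then $T\lesssim nT_r$.
\item[(b)] If both layers have all self-loops, then $T\lesssim n^{5/3}T_r$.
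\item[(c)] If layer 1 has all self-loops, then $T\lesssim n^2T_r$ and $1-\sigma_r\lesssim n^2(1-\sigma)$.
\item[(d)] If layer 1 is bidirectional, then $T\lesssim2^{6n}T_r$.
\item[(e)] In all cases, $T\le n^{O(n)}T_r$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We use $H\asymp T_r$ and \eqref{eq:sum}. For $j\ge1$, we have $j\lesssim H$, and $\theta\gtrsim j/H$ on $I_j$. In (a), (b) and (c), Lemmas~\ref{lem:sum} and~\ref{lem:zero} give $g_0\gtrsim1/(nH)$. In (d), they give $g_0\gtrsim2^{-6n}/H$.

If layer 1 is bidirectional, Lemma~\ref{lem:cross} gives $g_j\gtrsim j/(nH)$ for $j\ge1$. This proves (a) and (d).

In case (b), Lemmas~\ref{lem:cross} and~\ref{lem:leader} give, for $j\ge1$,
\[
g_j\gtrsim\min\Big\{\frac{j}{nH},\ \max\Big\{\frac1{n^2},\frac{j^2}{nH^3}\Big\}\Big\}\ge\frac{j^{2/3}}{n^{5/3}H},
\]
where we used $\max\{a,b\}\ge a^{2/3}b^{1/3}$. Since $\sum_jj^{-4/3}<\infty$, this proves (b).

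In case (c), $g_j\gtrsim\min\{j/(nH),n^{-2}\}\gtrsim j/(n^2H)$ for $j\ge1$, which gives $T\lesssim n^2H$. An eigenvalue $\lambda$ of $C$ on $\mathcal W$ satisfies $1-|\lambda|\ge\min\gamma$. Hence, by Lemma~\ref{lem:H},
\[
2(1-\sigma)\ge1-\lambda_2(C)\gtrsim\min\Big\{\frac1{nH},\frac1{n^2}\Big\}\gtrsim\frac{1-\sigma_r}{n^2}.
\]

Part (e) follows from Lemma~\ref{lem:crude}, the first inequality in \eqref{eq:sum}, and $T_r\ge1$.
\end{proof}

For comparison, suppose that the two layers coincide and have all self-loops, so that $\Phi(t)=A^t$. Lemmas~\ref{lem:three} and~\ref{lem:sum} then hold with $A$ in place of $C$ and $Q=AK$, and optional stopping gives $\gamma(0)\ge1/(2H)$. Take $v(i)=\sum_yA_{iy}|f(y)-zf(i)|^2$ and the marks $f(w)$. Markov's inequality gives $A_{ii}\ge1/(2m(i))$, so the proof of Lemma~\ref{lem:cross} applies to the chain with matrix $A$, with $k=1$. Thus $T\lesssim nT_r$ for a single layer with all self-loops.

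\section{Extremal Examples}\label{sec:examples}

We now show that Proposition~\ref{prop:upper} is sharp. In each family below, the sizes of consecutive members have bounded ratio. The examples therefore give the lower bounds of Table~\ref{tab:main} for all large $n$.

\subsection{Bidirectional interactions with self-loops}

\begin{Proposition}\label{prop:ring}
There are bidirectional networks with all self-loops in both layers and $|\delta_{i\alpha}|\le3$ such that $T\gtrsim nT_r$ for every agent $r$, and $1-\sigma_r\gtrsim n^2(1-\sigma)$ for some agent $r$.
\end{Proposition}

\begin{proof}
Take blocks $V_j=\{a_j,b_j,c_j\}$ for $j\in\mathbb Z/m\mathbb Z$, so that $n=3m$. In layer 1, let $\delta_{i1}=V_j$ for $i\in V_j$. Layer 2 consists of all self-loops and the reciprocal links $a_j\sim c_j$ and $b_j\sim a_{j+1}$.

A step with $A$ makes the agent uniform in its block. The following step with $D$ increases the block index with probability $\frac12\cdot\frac13\cdot\frac12=\frac1{12}$, and decreases it with probability $\frac12\cdot\frac13\cdot\frac13=\frac1{18}$. Observed in phase $1$, the index is thus a random walk with independent increments in $\{-1,0,1\}$ of mean $1/36$. It enters any given block in expected time $O(m)$, and the next step hits any given agent of that block with probability $1/3$. Hence $T_r\lesssim n$ for all $r$.

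The vector equal to $e^{2\pi\ii j/m}$ on $V_j$ is an eigenvector of $AD$ with eigenvalue
\[
\lambda=1+\tfrac1{12}(e^{2\pi\ii/m}-1)+\tfrac1{18}(e^{-2\pi\ii/m}-1)\ne1 .
\]
This is also an eigenvalue of $C$, and $1-|\lambda|\lesssim m^{-2}$. Hence $1-\sigma\lesssim n^{-2}$. Since $\|C^\ell-\one\pi^\top\|\ge|\lambda|^\ell$, we also have $T\gtrsim n^2$.

For $r=a_0$, a walk that avoids $r$ never passes between $V_{m-1}$ and $V_0$, so its increments sum to less than $m$. By Chernoff's bound, this has probability at most $c_m\kappa^\ell$ after $\ell$ increments, where $c_m$ depends only on $m$ and $\kappa<1$ is absolute. Thus $\sigma_r^2\le\kappa$.
\end{proof}

\subsection{Mono-directional interactions with self-loops}

In the next network, the chain moves around a ring of large blocks like the hand of a clock. A self-loop delays it by one step, but also reverses the relation between its block and its phase. Layer 2 uses this reversal to make up for the delay. The clock loses time only if a second self-loop is taken before the first has been corrected.

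\begin{Proposition}\label{prop:clock}
There are networks with all self-loops in both layers and an agent $r$ such that $T\gtrsim n^2$ and $T_r\lesssim n^{1/3}$. There are networks with all self-loops in layer 1 and an agent $r$ such that $T\gtrsim n^2$ and $T_r\lesssim1$.
\end{Proposition}

\begin{proof}
Let $L$ be a large multiple of four. Take blocks $V_0,\dots,V_{L-1}$ of sizes
\[
|V_j|=L^2+\lceil L^32^{-j/4}\rceil,
\]
so that $n\asymp L^3$. Block indices are read modulo $L$. Fix $r\in V_1$. For $i\in V_j$, let
\[
\delta_{i1}=\{i\}\cup V_{j+1},\qquad
\delta_{i2}=\begin{cases}
\{i,r\},&j=0,\\
\{i\}\cup V_{j+1},&j\ne0\text{ even},\\
\{i\}\cup V_{j+2},&j\text{ odd}.
\end{cases}
\]

(a) \emph{The clock.} Call a state $(i,\phi)$ with $i\in V_j$ \emph{regular} if $\phi\equiv j\pmod2$, and \emph{late} otherwise. Define $\psi=j$ on the regular states of $V_j$ and $\psi=j+1$ on its late states. The transitions are as follows.
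\begin{itemize}
\item A regular state of $V_j$ moves to a regular state of $V_{j+1}$ or, by a self-loop, to a late state of $V_j$. For $j\ne0$, the self-loop has probability at most $L^{-2}$.
\item A late state of $V_j$ that takes no self-loop moves to a late state of $V_{j+1}$ or, if $j$ is odd and layer 2 is used, to a regular state of $V_{j+2}$.
\item A late state of $V_j$ that takes a self-loop moves to a regular state of $V_j$. We call this a \emph{slip}.
\end{itemize}
A slip decreases $\psi$ by one, and all other transitions increase it by one. If $N_t$ is the number of slips in the first $t$ steps, then
\begin{equation}\label{eq:clock}
\psi(X_t)\equiv\psi(X_0)+t-2N_t\pmod L .
\end{equation}
Let $\iota(s)$ be the probability of a slip from $s$. For a late state of $V_j$,
\begin{equation}\label{eq:slip}
\iota(s)\le\frac1{\min\{|V_{j+1}|,|V_{j+2}|\}}\le\min\{L^{-2},\ 2L^{-3}2^{j/4}\}.
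\end{equation}

(b) \emph{With the leader.} Every step leaves the current block with probability at least $1/2$, and odd blocks are never skipped. Thus $V_{L-3}$ is reached in expected time $O(L)$. From any of its states, with probability bounded away from zero, the chain reaches a regular state of $V_{L-1}$ within two steps, then one of $V_0$, and then $o:=(r,1)$. Hence the hitting time $\tau_o$ of $o$ has mean $O(L)$ from every state, and $T_r\lesssim L$.

(c) \emph{The rate of slips.} Let $\mu$ be the stationary distribution of $M$. A stay in a block lasts at most two steps on average, and successive entrances to the same block are at least $L/2$ steps apart. Hence each block has mass $O(1/L)$.

Let $h_j$ be the mass of the late states of $V_j$. Put $q_j=1/2$ for odd $j$ and $q_j=1$ for even $j$. Stationarity and the list in (a) give
\[
h_j\le q_{j-1}h_{j-1}+O(L^{-3}),\qquad1\le j<L .
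\]
Since $h_0\lesssim1/L$, it follows that $h_j\lesssim L^{-1}2^{-j/2}+L^{-3}$. By \eqref{eq:slip}, the stationary rate of slips satisfies
\[
\beta:=\sum_s\mu(s)\iota(s)\lesssim\sum_{j<L}\big(L^{-4}2^{-j/4}+L^{-5}\big)\lesssim L^{-4}.
\]

(d) \emph{The variance.} Let $u(s)=\E_s\sum_{t<\tau_o}(\iota(X_t)-\beta)$. By (b) and \eqref{eq:slip}, $\|u\|\lesssim1$. The identity $u-Mu=\iota-\beta$ holds away from $o$. It also holds at $o$, since both sides have $\mu$-mean zero and $\mu(o)>0$. Let $\chi_t$ be the indicator of a slip between times $t$ and $t+1$. In the stationary chain, for every $l\ge1$,
\[
\sum_{t=1}^{l}\operatorname{Cov}(\chi_0,\chi_t)=\E\big[\chi_0\big(u(X_1)-u(X_{l+1})\big)\big]\le2\beta\|u\|.
\]
Therefore $\E_\mu(N_t-\beta t)^2\lesssim\beta t\lesssim tL^{-4}$.

(e) \emph{Without the leader.} Let $t=2\lfloor cL^6\rfloor$ for a small absolute constant $c>0$, and let $t'=t+L/2$. Both times are even. Since $\mu$ gives mass $1/2$ to phase $0$, some state $s$ of phase $0$ satisfies
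\[
\E_s\big[(N_t-\beta t)^2+(N_{t'}-\beta t')^2\big]\lesssim cL^2 .
\]
For small $c$ and large $L$, both $N_t$ and $N_{t'}$ then differ from $\beta t$ by less than $L/8$ with probability at least $0.9$.

On this event, \eqref{eq:clock} places $\psi(X_t)$ in the open half of the circle $\mathbb R/L\mathbb Z$ centered at $\psi(s)+t-2\beta t$, and $\psi(X_{t'})$ in the opposite open half. The corresponding rows of $\Phi(t)$ and $\Phi(t')$ are thus at total variation distance at least $0.8$. They cannot both be within $\varepsilon$ of $\pi$, so $T>t\asymp n^2$. This proves the first statement.

(f) \emph{Self-loops in layer 1.} Use the same construction with $L=8$ and all blocks of size $m$, but let $\delta_{i2}=\{r\}$ for $i\in V_0$. Step (b) gives $T_r\lesssim1$. Every self-loop now has probability at most $1/m$, so $h_j\le q_{j-1}h_{j-1}+1/m$ for all $j$ modulo $8$. Hence $h_j\lesssim1/m$ and $\beta\lesssim m^{-2}$.

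Let $t=2\lfloor cm^2\rfloor$ with $c$ small. From some state of phase $0$, no slip occurs in the first $t+4$ steps with probability at least $0.9$. On this event, $\psi(X_t)$ and $\psi(X_{t+4})$ take two fixed distinct values. As in (e), $T>t\asymp n^2$.
\end{proof}

\subsection{Agents without self-loops}

Assumption~\ref{as:1} requires odd cycles, but it does not require the chain to find them quickly. A leader removes the need to find them.

\begin{Proposition}\label{prop:exp}
There are bidirectional networks with $|\delta_{i\alpha}|\le4$ and a connected aperiodic layer 1 such that $T/T_r\ge2^{\Omega(n)}$ for at least $99\%$ of the agents $r$.
\end{Proposition}

\begin{proof}
Take blocks $V_j=\{a_j,b_j\}$ for $0\le j\le m$, with $m$ large. Layer 1 joins both agents of $V_j$ to both agents of $V_{j+1}$ for $0\le j<m$, and has one self-loop, at $a_m$. Layer 2 joins $a_j$ to both agents of $V_{j+1}$ for $1\le j<m$, and also contains $a_0\sim a_1$ and $b_0\sim b_1$. All links are reciprocal.

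For $0<j<m$, a step with $A$ from $V_j$ moves to a uniform agent of $V_{j-1}\cup V_{j+1}$. A step with $D$ from a uniform agent of $V_j$ moves up with probability $\frac12\cdot\frac12+\frac12\cdot\frac12\cdot\frac23=\frac5{12}$, and down otherwise.

Observe the block index in phase $1$. From $2\le j\le m-2$, it moves to $j+2$ with probability $5/24$, moves to $j-2$ with probability $7/24$, and otherwise stays. From $j=0$ and $j=1$, it moves up by two with probabilities $5/12$ and $5/24$, respectively, and otherwise stays. From $j\in\{m-1,m\}$, its expected increment is at most $-1/12$.

Put $\rho=(7/5)^{1/2}$, and let $r\in V_j$ with $1\le j<m$. No step of $(X_t)$ skips a block. The negative drift brings the chain to $V_j$ from above in expected time $O(m)$. The formula for hitting times of birth-and-death chains gives expected time $O(\rho^j)$ from below. From any state of $V_j$, the chain is at $r$ two steps later with probability at least $1/8$. Hence $T_r\lesssim m+\rho^j$.

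Now start the chain at $(a_0,1)$ or at $(a_1,1)$. By the gambler's ruin formula, an excursion of the observed index from its lowest value reaches $\{m-1,m\}$ with probability $O(\rho^{-m})$. Thus $V_m$ is reached within $t$ steps with probability $O(t\rho^{-m})$. Until then, every step changes the parity of the block index. For odd $t$, rows $a_0$ and $a_1$ of $\Phi(t)$ are therefore at total variation distance $1-O(t\rho^{-m})$, and $T\gtrsim\rho^m$.

Consequently, $T/T_r\gtrsim\rho^{m/200}/m$ whenever $1\le j\le0.995m$. For large $m$, these blocks contain at least $99\%$ of the $n=2m+2$ agents.
\end{proof}

The last entry of Table~\ref{tab:main} follows from a nearly bipartite version of the standard directed path with resets.

\begin{Proposition}\label{prop:factorial}
There are networks with a strongly connected aperiodic layer 1 and an agent $r$ such that $T\ge n^{\Omega(n)}$ and $T_r\lesssim1$.
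\end{Proposition}

\begin{proof}
Let both layers coincide. Take agents $r=p_0,p_1,\dots,p_m$ and two further sets $U_0$ and $U_1$ of $m$ agents each. The agents of $U_1$ listen only to $r$, and those of $U_0$ listen to all of $U_1$. Agent $p_j$ listens to $p_{\min\{j+1,m\}}$ and to all of $U_{(j+1)\bmod2}$. From every agent, $r$ is reached within three steps with probability at least $1/2$, so $T_r\lesssim1$.

Give $p_j$ the parity of $j$, and give $U_a$ the parity of $a$. Every step changes the parity, except the self-loop at $p_m$. A chain started at $r$ or in $U_1$ can first reach $p_m$ only by $m$ consecutive steps along $p_0,\dots,p_m$. This happens within $t$ steps with probability at most $t(m+1)^{-m}$. Hence two rows of $\Phi(t)$ are at total variation distance at least $1-2t(m+1)^{-m}$. Thus $T\gtrsim(m+1)^m$, where $n=3m+1$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Propositions~\ref{prop:upper}--\ref{prop:factorial} establish all six entries of Table~\ref{tab:main}. The network of Proposition~\ref{prop:ring} belongs to all four classes with self-loops. Together with Proposition~\ref{prop:upper}(c), it shows that the largest value of $(1-\sigma_r)/(1-\sigma)$ is $\Theta(n^2)$ in each of them.

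Thus the slowdown observed in \cite{talebi} does not extend to all networks, even up to a constant factor and for bidirectional interactions. With self-loops in layer 1, a leader can accelerate consensus only polynomially. Under Assumption~\ref{as:1} alone, the acceleration can be exponential for most choices of the leader.

Two questions remain open. We have not determined the constants in the exponents of the last row of Table~\ref{tab:main}. Also, in Proposition~\ref{prop:clock} the phase records one delay, which layer 2 then corrects. With more layers or a longer period, it could record several, and we do not know which exponent then replaces $5/3$.

\end{document}
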